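# The Price of Importance Weights in $C_3$ Thompson Sampling with Changing Valid Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

$C_3$ Thompson sampling (Loh et al., 2026) estimates rewards by importance weighted kernel regression and uses the kernel mass as a Beta pseudo-count. Its regret on Lipschitz bandits in $[0,1]^d$ is stated to be $\tilde O(T^{(d+1)/(d+2)})$. We show that when the valid arms change between rounds, its worst-case regret is linear for every bandwidth $h\le1$, even with a uniform prior.

We then determine how far tuning can improve it. Allow any nonincreasing radial kernel that is continuous at zero and not nearly flat, and any nondecreasing function of the kernel mass as the pseudo-count, both fixed during the run. For mean rewards in $[1/4,3/4]$, the best worst-case regret is $\tilde\Theta(T^{(2d+1)/(2d+2)})$, the Lipschitz rate in twice the dimension. With the RBF kernel it is $\tilde\Theta(T^{(4d+3)/(4d+4)})$, and with the truncated RBF kernel it is $\tilde\Theta(T)$. In the same setting, a pseudo-count based on the effective sample size restores $\tilde O(T^{(d+1)/(d+2)})$ while keeping the importance weights.

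## 1 Introduction

A bandit algorithm with many arms has to share information between similar ones. Kernel regression does this without retraining: nearby rewards supply an estimate, and their total kernel mass supplies a measure of confidence. Because a bandit samples unevenly, Loh et al. (2026) also divide the weight of each sample by the kernel mass at that sample. Their algorithm $C_3$ centres a Beta distribution at the reweighted estimate, but keeps the unweighted mass as its count.

To see what can go wrong, consider a bookshop that has shown a bestseller a million times and a new title once. Suppose the kernel similarity of the two books is $1/1000$. The kernel mass at the new title is then $1001$. Its single observation receives weight $1/1001$, and the million other observations together receive weight about $1/1000$. Half of the estimate comes from one customer, yet the algorithm is as confident as if it had seen a thousand. If that customer did not click, the title may never be shown again.

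One might hope to remove this effect with a better kernel or a smaller count. This paper determines how much such changes can achieve.

**Main Contributions** We study stationary Lipschitz rewards with means in $[1/4,3/4]$, changing valid arms, and the kernels and counts defined in Section 3.2.

- The published algorithm has linear worst-case regret, so Theorem 3 of Loh et al. (2026) does not hold as a bound over its stated instances (Theorem 1).
- Our primary result gives matching lower and upper bounds, up to logarithms, after optimizing over kernels and counts. Importance weights raised to a power $\theta\in(0,1]$ turn the dimension $d$ into $(1+\theta)d$ (Theorem 2).
- We find the exact exponents for the two kernels used by Loh et al. (Theorem 3).
- We give a different count that attains the minimax rate up to logarithms (Theorem 4).

The lower bounds use at most two valid arms per round. The upper bounds allow up to $T$.

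## 2 Related Works

### 2.1 Lipschitz Bandits

The minimax regret on $[0,1]^d$ is $T^{(d+1)/(d+2)}$ up to logarithms (Kleinberg, 2004; Kleinberg et al., 2019). Slivkins (2011) handles contexts and changing valid arms, and Nguyen et al. (2025) obtain optimal rates under non-stationarity. The lower bounds in these works apply to all algorithms, so they cannot detect a loss caused by one estimator.

### 2.2 Kernel Counts and Thompson Sampling

Goetschalckx et al. (2011) share Beta pseudo-counts through a kernel. Yee et al. (2016) combine a Nadaraya–Watson mean with a kernel-mass bonus, and Zhu et al. (2025) prove error and regret bounds for such a rule. These methods do not reweight by density, and for them the kernel mass is a lower bound on the effective sample size.

Phan et al. (2019) show that an inaccurate posterior can give Thompson sampling linear regret. Hamidi and Bayati (2020) show that linear Thompson sampling needs an inflated posterior. Theorem 1 is a failure of this general kind. Theorems 2 and 3 go further by finding the optimal regret over all kernels and inflation functions in our family.

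### 2.3 Density-Normalized Regression

Dividing each response by a density estimate at its own location goes back to Mack and Müller (1989); see also Linton and Jacho-Chávez (2010). Fractional powers of the density appear in Coifman and Lafon (2006). These analyses concern samples from a regular density, whereas a bandit design can be atomic and adaptive. The effective sample size we use is that of Kish (1965).

## 3 Problem Formulation

### 3.1 Bandits with Changing Valid Arms

As in the analysis of Loh et al. (2026, Appendix A.3), the context-arm embedding is fixed and we work in $S=[0,1]^d$ with the Euclidean norm. An *instance* consists of a $1$-Lipschitz function $\mu:S\to[1/4,3/4]$ and nonempty valid sets $A_1,\dots,A_T\subset S$, fixed in advance, with $|A_t|\le T$. In round $t$ the learner sees $A_t$, plays $s_t\in A_t$ and observes $r_t\sim\text{Bernoulli}(\mu(s_t))$.

A round with one valid arm is *forced*. Initial forced rounds play the role of a logged reference dataset.

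### 3.2 The $C_3$ Family

A kernel $\kappa(s,s')=k(\|s-s'\|)$ is *admissible* if $k:[0,\infty)\to[0,1]$ is nonincreasing and continuous at $0$, with $k(0)=1$ and $k(1)\le2/3$. The last condition excludes kernels that are nearly flat across the domain. For every $h\in(0,1]$, the RBF kernel $e^{-u^2/(2h^2)}$ and the truncated RBF kernel $e^{-u^2/(2h^2)}\mathbf 1\{u\le h\}$ are admissible.

Given past samples $(s_i,r_i)$ and an exponent $\theta\in(0,1]$, define

$$\eta(s)=\sum_i\kappa(s,s_i),\qquad p_i(s)=\frac{\kappa(s,s_i)\,\eta(s_i)^{-\theta}}{Z(s)},\qquad \hat\mu(s)=\sum_ip_i(s)r_i,$$

where $Z(s)$ makes the weights sum to one. If $\eta(s)=0$, set $\hat\mu(s)=1/2$. A *count function* is any nondecreasing $g:[0,\infty)\to[0,\infty)$.

**Algorithm 1** (one round, with prior parameter $b\in\{0,1\}$)

1. For each $s\in A_t$, compute $\hat\mu(s)$ and the count $\gamma(s)=g(\eta(s))$.
2. Independently draw $X(s)\sim\text{Beta}\big(b+\gamma(s)\hat\mu(s),\ b+\gamma(s)(1-\hat\mu(s))\big)$.
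3. Play an arm with the largest score $X(s)$ and store the new sample.

If one Beta parameter is zero, the score is the corresponding point mass. If both are zero, it is Bernoulli$(\hat\mu(s))$.

The published algorithm has $\theta=1$, $g(\eta)=\eta$ and $b=0$. It is implemented with the RBF kernel and analysed with the truncated one. We let $k$ and $g$ depend on $T$, but they stay fixed during a run.

### 3.3 Objective

The regret on an instance is $\mathbb E\sum_{t\le T}\big(\max_{s\in A_t}\mu(s)-\mu(s_t)\big)$. Let $R_T$ be its supremum over all instances. Let $R_T^{(2)}\le R_T$ be its supremum over instances with $|A_t|\le2$.

Throughout, $\ell=\log T$, and $T$ is sufficiently large in terms of $d$ and $\theta$. The positive constants $c,C$ and those implicit in $\asymp$ depend only on $d$ and $\theta$. A tilde hides powers of $\ell$.

## 4 Methodology

### 4.1 Counts Based on Kernel Mass

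**The Published Count** The example in the introduction can be reproduced for every admissible kernel, including discontinuous ones.

**Theorem 1.** *Let $\theta=1$, $g(\eta)=\eta$ and $b\in\{0,1\}$. For every admissible kernel, $R_T^{(2)}\ge cT$.*

The proof is in Appendix A.4. Since it covers $b=1$, the failure is not caused by a degenerate Beta distribution. In the argument of Loh et al., two terms that control underestimation of the best cell are bounded by the constant $3$, which is subsequently dropped. Our instances make the best arm underestimated for a constant fraction of the horizon.

**The Best Kernel and Count** Two requirements conflict. Suppose the target is regret $\Delta$ per round.

First, an arm can have kernel mass about $T(T\Delta^2)^{-1/(1+\theta)}$ while a constant share of its estimate rests on only $\Delta^{-2}$ observations. The algorithm must therefore keep exploring any arm whose mass is below this level.

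Second, controlling the bias forces the kernel to be small beyond distance about $\Delta$. Hence about $\Delta^{-d}$ regions must reach that level separately. This fits into $T$ rounds only if $\Delta^{(1+\theta)d+2}$ is at least of order $1/T$.

**Theorem 2.** *Let $\theta\in(0,1]$ and $D=(1+\theta)d$. For every admissible kernel, every count function and $b\in\{0,1\}$,*

$$R_T^{(2)}\ \ge\ c\,T^{\frac{D+1}{D+2}}\,\ell^{-1/2}.$$

*Conversely, $R_T=\tilde O\big(T^{\frac{D+1}{D+2}}\big)$ for $b=1$ and*

$$k(u)=e^{1-\sqrt{1+u^2/h^2}},\qquad h=T^{-\frac1{D+2}},\qquad g(\eta)=\frac{\eta^{1+\theta}\,\mathbf 1\{\eta\ge1\}}{e^2\,\ell^{2d+2}\,T^{\theta}}.$$

We call this $k$ the *smoothed Laplace kernel*.

**The RBF Kernels** Lighter tails are worse. Place an arm midway between a location with $n$ samples and a location with one sample. Under the RBF kernel, the arm can inherit mass $n^{3/4}$ while the lone sample keeps a constant share of the estimate. Under the truncated kernel, the inherited mass can be of order $n$.

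**Theorem 3.** *Let $\theta=1$. For every $h\in(0,1]$, every count function and $b\in\{0,1\}$:*

1. *the truncated RBF kernel gives $R_T^{(2)}\ge cT\ell^{-1/2}$;*
2. *the RBF kernel gives $R_T^{(2)}\ge c\,T^{\frac{4d+3}{4d+4}}\ell^{-(d+1)/2}$.*

*The RBF kernel attains $R_T=\tilde O\big(T^{\frac{4d+3}{4d+4}}\big)$ with $b=1$, $h=T^{-1/(4d+4)}$ and $g(\eta)=\eta^2\mathbf 1\{\eta\ge1\}/(\ell^{2d+2}T^{3/2})$.*

The lower bounds of Theorems 2 and 3 are proved in Appendix A.4, and the upper bounds in Appendix A.6.

### 4.2 A Count Based on Effective Sample Size

The loss disappears if the count is computed from the weights that form the estimate. Define

$$n_{\rm eff}(s)=\Big(\sum_ip_i(s)^2\Big)^{-1}\ \text{ if }\eta(s)\ge1,\qquad n_{\rm eff}(s)=0\ \text{ otherwise.}$$

This can be computed in the same pass as $\hat\mu(s)$.

**Theorem 4.** *Run Algorithm 1 with $\theta=1$, $b=1$ and the RBF kernel with $h=T^{-1/(d+2)}$, replacing the count by $\gamma(s)=n_{\rm eff}(s)/\ell^{2d+2}$. Then $R_T=\tilde O\big(T^{\frac{d+1}{d+2}}\big)$.*

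The proof is in Appendix A.6. The main difficulty in all three upper bounds is that the weight of a reward depends on later actions, which depend on that reward. The weighted noise is therefore not a martingale. Appendix A.5 handles this by extending the weights holomorphically and controlling every term of their Taylor series. Table 1 summarizes the results.

**Table 1:** Best worst-case regret for $\theta=1$, up to logarithms.

| Kernel | Count | Regret |
|---|---|---|
| Any admissible | $\eta$, as published | $T$ |
| Truncated RBF | best $g(\eta)$ | $T$ |
| RBF | best $g(\eta)$ | $T^{(4d+3)/(4d+4)}$ |
| Best admissible | best $g(\eta)$ | $T^{(2d+1)/(2d+2)}$ |
| RBF | $n_{\rm eff}/\ell^{2d+2}$ | $T^{(d+1)/(d+2)}$ |

## 5 Discussions

**Warm Starts** The instances behind Theorem 1 consist of a logged dataset followed by an ordinary two-armed bandit. The logged rewards come from the true distribution, and the logged locations do not depend on any reward. Uneven logging alone is enough to cause the failure.

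**Non-stationary Extensions** Loh et al. ask for a non-stationary version of their bound. Stationary instances are a special case, so our lower bounds constrain any such result for Algorithm 1.

**Limitations** The hard instances depend on $T$ and the tuning, and they use changing valid sets. We make no claim about i.i.d. contexts or a fixed arm set without logged data. The lower bounds do not cover forced exploration, deletion of samples, other priors, or parameters that change during a run. Constants and logarithmic powers are not optimized. We ran no experiments, and these worst-case results do not contradict the empirical findings of Loh et al.

## 6 Conclusion and Future Works

With changing valid arms, kernel mass is a poor measure of confidence for importance weighted kernel regression. Within the family of Algorithm 1, the best tuning pays the Lipschitz rate of dimension $2d$, while an effective sample size recovers dimension $d$. The optimal exponents under i.i.d. contexts and under sample deletion remain open.

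## A Appendix

### A.1 Properties of the Beta Scores

**Lemma 1.** *Let $X$ be a score with estimate $\hat\mu$, count $\gamma$ and $b\in\{0,1\}$, and put $\sigma=\min(1,\gamma^{-1/2})$. There is an absolute constant $p_0>0$ such that the following hold.*

*(a) $\Pr(|X-\hat\mu|>2\sigma\sqrt\ell)\le T^{-3}$.*

*(b) If $\hat\mu\in[3/8,5/8]$, each of the events $X\ge\hat\mu+\sigma/4$ and $X\le\hat\mu-\sigma/4$ has probability at least $p_0$.*

*(c) If $b=1$, $v\in[1/8,3/4]$ and $v\le\hat\mu+\sigma$, then $\Pr(X\ge v)\ge p_0$.*

*Proof.* Part (a) is trivial if $\gamma\le1$ or $X$ is a point mass. Otherwise $|\mathbb EX-\hat\mu|\le\sigma$. By Marchal and Arbel (2017, Theorem 1), Beta$(x,y)$ is sub-Gaussian with variance proxy $1/(4(x+y+1))$, which here is at most $\sigma^2/4$. Thus $\Pr(|X-\mathbb EX|>\sigma\sqrt{2\ell})\le2T^{-4}$, and (a) follows.

For (b) and (c), suppose the probability tends to zero along a sequence of parameters. Pass to a subsequence on which $b$ is constant and $\hat\mu$, $v$ and $\gamma\in[0,\infty]$ converge.

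If $\gamma$ has a finite limit, $X$ converges weakly to a nondegenerate Beta or Bernoulli law. This law gives positive mass to $[0,1/8)$ and $(7/8,1]$, a contradiction.

Suppose $\gamma\to\infty$. In (c), if $\lim\hat\mu>\lim v$, the probability tends to one. In all remaining cases $\lim\hat\mu\in[1/8,3/4]$. Then $\sqrt\gamma(X-\hat\mu)$ has a nondegenerate centred normal limit, again a contradiction. ∎

### A.2 The Cost of Confidence at Small Mass

We specify $\mu$ only at finitely many points. Such $1$-Lipschitz values extend to $S$ by McShane's extension followed by clipping. A real number denotes the corresponding point on the first coordinate axis. Unused rounds at the end of an instance are forced.

Draw in advance a sequence of rewards for each location in the construction. Let $\mathcal E$ be the event that, at every location and for every $j\le T$, the mean of the first $j$ rewards is within $2\sqrt{\ell/j}$ of its expectation. There are at most $T$ locations, so Hoeffding's inequality gives $\Pr(\mathcal E)\ge1-2T^{-6}$.

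Put $n=\lfloor T/4\rfloor$ and

$$G(\Delta)=\inf\{\eta\ge0:\ g(\eta)\ge10^6\ell/\Delta^2\}\in[0,\infty].$$

The *share* of a set of samples at $s$ is the sum of their weights $p_i(s)$.

**Lemma 2.** *There is $c_0>0$ with the following property. Let $T^{-1/3}\le\Delta\le1/200$ and suppose $R_T^{(2)}<c_0T\Delta$. Then:*

*(i) $G(\Delta)\ge nk(2\Delta)$.*

*(ii) $G(\Delta)\ge n\beta$, where $m=\lfloor(200\Delta)^{-2}\rfloor$ and $\beta=(m/n)^{1/(1+\theta)}$.*

*(iii) If $\theta=1$, $\Delta=1/200$, $0<u\le1/4$ and $k(2u)\le1/n$, then $G(\Delta)\ge nk(u)$.*

*Proof.* Write $G=G(\Delta)$. All three parts use the same scheme. We force at most $3n$ pulls, $n$ of them at $z=1$. We then offer $\{q,z\}$ for $n$ rounds, where $\mu(q)-\mu(z)=\Delta$. While only $z$ is chosen, the dataset changes only through the number $n'\in[n,2n]$ of samples at $z$.

Suppose that, with probability at least an absolute constant over the reward sequences,

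$$\hat\mu(z)-\hat\mu(q)\ge\Delta/100\quad\text{and}\quad\eta(q),\eta(z)>G\qquad\text{for all }n'\in[n,2n].\tag{1}$$

By Lemma 1(a), in each such round both scores are within $\Delta/500$ of their estimates with probability at least $1-2T^{-3}$. So $z$ is chosen in all $n$ rounds with constant probability. The regret is then at least $c_0T\Delta$ for a suitable $c_0$, contrary to the hypothesis. It remains to establish (1) whenever one of the conclusions fails.

**Part (i).** Suppose $G<nk(2\Delta)$. Take $x=0$ and $q=2\Delta$, with

$$\mu(x)=\tfrac12-\Delta,\qquad\mu(q)=\tfrac12+\Delta,\qquad\mu(z)=\tfrac12.$$

Force $n$ pulls at each of $x$ and $z$. Both $\eta(q)$ and $\eta(z)$ are at least $nk(2\Delta)>G$.

Since $\eta(x)=n+n'k(1)$ and $\eta(z)=n'+nk(1)$, we have $1\le\eta(z)/\eta(x)\le n'/n$. Therefore

$$\lambda:=\frac{n\,\eta(x)^{-\theta}}{n'\,\eta(z)^{-\theta}}\in[1/2,1].$$

The samples at $x$ have share at least $\lambda/(1+\lambda)$ at $q$, because $q$ is closer to $x$ than to $z$. Their share at $z$ is at most $2\lambda/(3+2\lambda)$, because $k(1)\le2/3$. The difference is at least $\lambda/((1+\lambda)(3+2\lambda))\ge1/20$.

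On $\mathcal E$, the empirical mean at $z$ exceeds that at $x$ by at least $\Delta/2$. Hence $\hat\mu(z)-\hat\mu(q)\ge\Delta/40$, which gives (1).

**Part (ii).** Suppose $G<n\beta$. By (i), $k(2\Delta)<\beta$. Note that $1\le m=n\beta^{1+\theta}\le n\beta$ and $\beta\le T^{-1/6}$.

Let $u_*=\sup\{u:k(u)\ge\beta\}$. Continuity at zero gives $u_*\in(0,2\Delta]$. It also lets us choose $0<u_-<u_*<u_+\le1/4$ with $k(u_+-u_-)\ge1/2$. Then $k(u_-)\ge\beta>k(u_+)$.

Take $q=0$. Force $m$ pulls at $q$, $n$ pulls at $z$, and $n$ *auxiliary* pulls divided between $u_-$ and $u_+$. Moving one auxiliary pull from $u_+$ to $u_-$ changes their total kernel mass $H$ at $q$ by at most one. We can therefore choose the division so that $n\beta\le H\le2n\beta$. Set $\mu=1/2$ at $q,u_-,u_+$, and $\mu(z)=1/2-\Delta$.

The kernel between $z$ and every other location is below $\beta$. Consequently,

$$n\beta\le\eta(q)\le5n\beta,\qquad\eta(u_\pm)\ge n/2,\qquad n\le\eta(z)\le4n.$$

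In particular, $\eta(q),\eta(z)>G$.

Put $W=n^{1-\theta}\beta=m(n\beta)^{-\theta}$. At the query $q$, the $m$ samples at $q$ have total unnormalized weight in $[W/5,W]$. All other samples have total weight at most $(H+2n\beta)\cdot2n^{-\theta}\le8W$. So the $m$ samples have share at least $1/41$ at $q$.

At the query $z$, we have $Z(z)\ge n^{1-\theta}/4=W/(4\beta)$. The same $m$ samples have unnormalized weight at most $\beta W$, and hence share at most $4\beta^2$.

Next we bound the noise from the other locations. At either query $Z\ge W/5$, so each sample not at $q$ has weight at most $10/(n\beta)$. On $\mathcal E$, a location with $j$ samples of weight $p$ each contributes noise at most $2p\sqrt{j\ell}\le2\sqrt{p\ell}$, since $jp\le1$. The three locations $u_-,u_+,z$ thus contribute at most

$$6\sqrt{10\ell/(n\beta)}\le\Delta/4.$$

The last inequality holds because $n\beta\Delta^2=m\Delta^2\beta^{-\theta}\ge T^{\theta/6}/80000$.

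Let $Y$ be $1/2$ minus the empirical mean at $q$. The event $Y\ge1/(2\sqrt m)$ has positive probability for every $m\ge1$, and this probability has a positive limit by the central limit theorem. It is therefore bounded below by an absolute constant. On this event $Y\ge100\Delta$, and if $\mathcal E$ also holds,

$$\hat\mu(q)\le\frac12-\frac Y{41}+\frac\Delta4,\qquad\hat\mu(z)\ge\frac12-\Delta-4\beta^2Y-\frac\Delta4.$$

The difference is at least $Y/50-3\Delta/2\ge\Delta/2$, which gives (1).

**Part (iii).** Suppose $G<nk(u)$. Take $x=0$, $q=u$ and $y=2u$, all with mean $1/2$, and set $\mu(z)=1/2-\Delta$. Force $n$ pulls at each of $x$ and $z$, and one at $y$. Then $\eta(q),\eta(z)\ge nk(u)>G$.

The kernel between any two of $x,y,z$ is at most $1/n$, so $\eta(y)\le4$ and $\eta(z)\le n'+2$. At the query $q$, the sample at $y$ has unnormalized weight at least $k(u)/4$. The samples at $x$ have total weight at most $k(u)$, and so do those at $z$. Hence $y$ has share at least $1/9$ at $q$. Since $Z(z)\ge1/2$, its share at $z$ is at most $2/n$.

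With probability $1/2$ the reward at $y$ is zero. If $\mathcal E$ also holds, then $\hat\mu(q)\le4/9+o(1)$ and $\hat\mu(z)\ge0.495-o(1)$, which gives (1). ∎

### A.3 The Cost of Uncertainty at Large Mass

**Lemma 3.** *Let $0<\Delta\le1/200$ and $0<u\le1/2$. Let $x_1,\dots,x_K\in S$ have first coordinate at most $1/2$ and pairwise distances at least $u$. Suppose an integer $N$ satisfies*

$$3KN\le T,\qquad N\ge C_1\ell^2/\Delta^2,\qquad2N+3KNk(u)<G(\Delta),$$

*where $C_1$ is a sufficiently large absolute constant. Then $R_T^{(2)}\ge cKN\Delta/\sqrt\ell$.*

*Proof.* Put $\delta=\Delta/(20000\sqrt\ell)$ and $z=1$. Set $\mu(x_j)=1/2$ and $\mu(z)=1/2+\delta$. Force $N$ pulls at every $x_j$ and at $z$. Then offer $\{x_j,z\}$ for $N$ rounds, for each $j$ in turn. This takes at most $3KN$ rounds.

Fix a round that offers $\{x_j,z\}$. With probability at least $\Pr(\mathcal E)\ge1/2$, the current empirical means of all locations lie in $[1/2-\delta,1/2+2\delta]$. Condition on such a history. Both estimates lie in this interval, since they are convex combinations of those means.

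Moreover, $\eta(x_j)\le2N+3KNk(u)<G(\Delta)$, so the value of $\sigma$ at $x_j$ exceeds $20\delta$. By Lemma 1(b) and independence, with probability at least $p_0^2$,

$$X(x_j)\ge\hat\mu(x_j)+5\delta>\hat\mu(z)\ge X(z).$$

Each of the $KN$ rounds therefore costs at least $p_0^2\delta/2$ in expectation. ∎

Taking $K=1$ and $N=\lfloor n/60\rfloor$ shows that, for $T^{-1/3}\le\Delta\le1/200$,

$$G(\Delta)\ge n/10\quad\Longrightarrow\quad R_T^{(2)}\ge cT\Delta/\sqrt\ell.\tag{2}$$

### A.4 Proofs of the Lower Bounds

Whenever we invoke Lemma 2 below, we may assume its hypothesis, since otherwise the desired bound already holds.

*Proof of Theorem 1.* For $g(\eta)=\eta$ we have $G(1/200)=O(\ell)$. Lemma 2(ii), with $m=1$, would give $G(1/200)\ge\sqrt n$. This is impossible for large $T$, so $R_T^{(2)}\ge c_0T/200$. ∎

*Proof of the lower bound in Theorem 2.* Take $\Delta=T^{-1/(D+2)}$. Then $T\Delta^2=\Delta^{-(1+\theta)d}$, so $\beta\asymp\Delta^d$ in Lemma 2(ii).

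Choose $K\asymp\Delta^{-d}$ grid points with separation $u=2\Delta$ in the half cube. Let $N=\lfloor c_2T\Delta^d\rfloor$, with $c_2$ small enough that $2N\le n\beta/2$ and $3KN\le n/3$. By Lemma 2(i) and (ii),

$$2N+3KNk(2\Delta)\le\tfrac56\max\{n\beta,\ nk(2\Delta)\}<G(\Delta).$$

Also $N\Delta^2\asymp\Delta^{-\theta d}$, which exceeds $C_1\ell^2$. Lemma 3 gives $R_T^{(2)}\ge cT\Delta/\sqrt\ell$. ∎

*Proof of the lower bounds in Theorem 3.* First consider the truncated kernel, with $\Delta=1/200$. If $h\ge1/100$, apply Lemma 2(i). Otherwise apply Lemma 2(iii) with $u=h$. Either way $G(\Delta)\ge ne^{-1/2}$, and (2) gives the claim.

For the RBF kernel, put $\varepsilon=T^{-1/(4d+4)}$. If $h\ge\varepsilon$, Lemma 2(i) gives $G(\varepsilon)\ge ne^{-2}$, and (2) gives $R_T^{(2)}\ge cT\varepsilon/\sqrt\ell$.

If $h<\varepsilon$, take $u=h\sqrt{(\log n)/2}$. Then $k(u)=n^{-1/4}$ and $k(2u)=1/n$, so Lemma 2(iii) gives $G(1/200)\ge n^{3/4}$. Choose $K\asymp(\varepsilon\sqrt\ell)^{-d}$ grid points in the half cube with separation $2\varepsilon\sqrt\ell\ge2u$, and let $N=\lfloor n^{3/4}/4\rfloor$. Since $T^{3/4}\varepsilon^{-d}=T\varepsilon$,

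$$KN\asymp T\varepsilon\ell^{-d/2}=o(n),\qquad2N+3KNk(2\varepsilon\sqrt\ell)\le2N+1<n^{3/4}.$$

Lemma 3 with $\Delta=1/200$ gives $R_T^{(2)}\ge cT\varepsilon\ell^{-(d+1)/2}$. ∎

### A.5 Estimation under Adaptive Sampling

From now on the kernel is RBF or smoothed Laplace, with $T^{-1/(d+2)}\le h\le T^{-1/(4d+4)}$. This range contains the bandwidths in all three upper bounds. Put $\rho=5h\ell$ and $\Gamma=\ell^{d+1}$.

Both kernels satisfy $k(\rho)\le T^{-4}$. Since $1\le\eta(s_i)\le T$, every $q$ with $\eta(q)\ge1$ satisfies

$$Z(q)\ge\eta(q)T^{-\theta},\qquad p_i(q)\le T^{-3}\ \text{ whenever }\|s_i-q\|>\rho.\tag{3}$$

Partition $S$ into congruent cubes, called *cells*, whose half-side $a$ lies between $h/(800\sqrt d\,\ell)$ and $h/(400\sqrt d\,\ell)$. Their number $J$ satisfies $J\asymp(\ell/h)^d$ and $J\le T$. The kernel between two points of one cell is at least $1/2$. A ball of radius $2\rho$ contains at most $C\ell^{2d}$ cell centres.

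For a centre $o$, define the polydisc $P_o=\{\zeta\in\mathbb C^d:\max_l|\zeta_l-o_l|\le2a\}$.

**Lemma 4.** *For every $s\in S$, the function $\kappa(\cdot,s)$ extends holomorphically to a neighbourhood of $P_o$. For $\zeta\in P_o$,*

$$|\kappa(\zeta,s)-\kappa(o,s)|\le\tfrac1{10}\kappa(o,s)+T^{-4}\,\mathbf 1\{\|o-s\|>2\rho\}.\tag{4}$$

*If the cell contains a sample, then also $|\eta(\zeta)-\eta(o)|\le\eta(o)/5$.*

*Proof.* Put $Q(\zeta)=h^{-2}\sum_l(\zeta_l-s_l)^2$, $U=\|o-s\|/h$ and $\omega=1/(200\ell)$. On $P_o$ we have $|Q(\zeta)-U^2|\le2U\omega+\omega^2$.

For the smoothed Laplace kernel, write $1+Q=(1+U^2)(1+x)$, so that $|x|\le3\omega/\sqrt{1+U^2}$. The principal square root of $1+Q$ is holomorphic and differs from $\sqrt{1+U^2}$ by at most $3\omega$. This gives (4).

For the RBF kernel, if $U\le10\ell$, the exponent $-Q/2$ changes by at most $0.06$. If $U>10\ell$, both kernel values have modulus at most $e^{-U^2/4}\le T^{-5}$. This also gives (4).

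The last claim follows by summing (4) over the samples and using $\eta(o)\ge1/2$. ∎

**Lemma 5.** *For any policy, with probability at least $1-1/T$, the following holds in every round and for every $q\in S$ with $\eta(q)\ge1$:*

$$|\hat\mu(q)-\mu(q)|\le4\rho+\Gamma\,n_{\rm eff}(q)^{-1/2}.$$

*Proof.* Let $\xi_i=r_i-\mu(s_i)$. For a cell with centre $o$, a multi-index $\nu$ and $j\le T$, let $M_{o,\nu,j}$ be the sum of $((s_i-o)/a)^\nu\xi_i$ over the first $j$ visits to that cell, or over all visits if there are fewer.

The coefficients are predictable, and their squares sum to at most $j$. The Azuma–Hoeffding inequality gives

$$\Pr\Big(|M_{o,\nu,j}|>\sqrt{j(2\ell+|\nu|)}\Big)\le2T^{-4}e^{-2|\nu|}.$$

By a union bound, with probability at least $1-1/T$ none of these events occurs. Assume this from now on.

Let $f$ be holomorphic near $P_o$. By Cauchy's estimates, the coefficient of $((\zeta-o)/a)^\nu$ in its Taylor series has modulus at most $2^{-|\nu|}\sup_{P_o}|f|$. If the cell currently holds $j$ samples, summing over $\nu$ gives

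$$\Big|\sum_{i\in\text{cell}}f(s_i)\xi_i\Big|\le C\sqrt{j\ell}\,\sup_{P_o}|f|.\tag{5}$$

This holds for all $f$ simultaneously, so $f$ may depend on the data.

Fix a round and a point $q$. Call an occupied cell *near* if $\|o-q\|\le2\rho$. For a near cell take

$$f(\zeta)=\kappa(\zeta,q)\,\eta(\zeta)^{-\theta}/Z(q).$$

By Lemma 4, $\eta$ has positive real part on $P_o$, so $f$ is holomorphic near $P_o$. The same lemma gives $\sup_{P_o}|f|\le2f(s_i)=2p_i(q)$ for every sample $i$ in the cell. Thus (5) bounds the weighted noise of the cell by $C\big(\ell\sum_{i\in\text{cell}}p_i(q)^2\big)^{1/2}$.

By Cauchy–Schwarz over the at most $C\ell^{2d}$ near cells, their total noise is at most

$$C\ell^{d+1/2}n_{\rm eff}(q)^{-1/2}\le\Gamma n_{\rm eff}(q)^{-1/2}.$$

Their samples lie within $3\rho$ of $q$, so they contribute bias at most $3\rho$. By (3), all other samples have total weight at most $T^{-2}\le\rho$. ∎

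**Lemma 6.** *Let $\eta(q)\ge1$.*

*(a) For the smoothed Laplace kernel, $n_{\rm eff}(q)\ge\eta(q)^{1+\theta}/(e^2T^\theta)$.*

*(b) For the RBF kernel with $\theta=1$, $n_{\rm eff}(q)\ge\eta(q)^2/T^{3/2}$.*

*(c) For the RBF kernel with $\theta=1$, if the cell of $q$ holds $j\ge2$ samples, then $n_{\rm eff}(q)\ge j^2/(4\eta(q))$.*

*Proof.* Since $n_{\rm eff}\ge1/\max_ip_i$, it suffices to bound each weight. Write $\kappa_i=\kappa(q,s_i)$ and $\eta=\eta(q)$.

(a) We have $e^{-u/h}\le k(u)\le e^{1-u/h}$. The triangle inequality gives $\kappa(s_i,s_l)\ge e^{-2}\kappa_i\kappa_l$, so $\eta(s_i)\ge e^{-2}\kappa_i\eta$. By (3),

$$p_i\le\kappa_i\,(e^{-2}\kappa_i\eta)^{-\theta}\,T^\theta/\eta\le e^2T^\theta/\eta^{1+\theta}.$$

(b) Since $\|s_i-s_l\|^2\le2\|s_i-q\|^2+2\|s_l-q\|^2$, we have $\kappa(s_i,s_l)\ge\kappa_i^2\kappa_l^2$. Cauchy–Schwarz gives $\eta(s_i)\ge\kappa_i^2\eta^2/T$. As $\eta(s_i)\ge1$, it follows that $\eta(s_i)\ge\sqrt{\eta(s_i)}\ge\kappa_i\eta/\sqrt T$. By (3), $p_i\le T^{3/2}/\eta^2$.

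(c) Let $o$ be the centre of the cell. By Lemma 4, each of its samples has $\eta(s_l)\le3\eta/2$, so $Z(q)\ge j/(3\eta)$. If $\|s_i-o\|\le2\rho$, then (4) gives $\eta(s_i)\ge\frac9{11}j\kappa_i$, and hence $p_i\le4\eta/j^2$. Otherwise (3) gives $p_i\le T^{-3}\le4\eta/j^2$. ∎

### A.6 Proofs of the Upper Bounds

The next lemma adapts the saturated-arms argument of Agrawal and Goyal (2013). Write $\sigma(s)=\min(1,\gamma(s)^{-1/2})$, and let $\sigma_t$ be its value at the arm played in round $t$.

**Lemma 7.** *If $b=1$ and the count always satisfies $\gamma(s)\le n_{\rm eff}(s)/\Gamma^2$, the regret on any instance is at most $C\big(T\rho+\sqrt\ell\;\mathbb E\sum_t\sigma_t\big)$.*

*Proof.* Condition on a history before round $t$ for which the bound of Lemma 5 holds in that round. Then $|\hat\mu(s)-\mu(s)|\le4\rho+\sigma(s)$ for all $s$; this is trivial when $\gamma(s)\le1$.

Put $w(s)=4\rho+3\sqrt\ell\,\sigma(s)$. By Lemma 1(a), the event $F$ that $|X(s)-\mu(s)|\le w(s)$ for all $s\in A_t$ has probability at least $1-T^{-2}$.

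Let $s^*$ be a best valid arm and let $v=\mu(s^*)-4\rho\in[1/8,3/4]$. Call a valid arm *plausible* if $\mu(s)+w(s)\ge v$. The arm $s^*$ is plausible. Let $s^\circ$ be a plausible arm with the smallest $w$.

By Lemma 1(c), $X(s^*)\ge v$ with probability at least $p_0$. If $F$ also holds, the played arm is plausible. Hence $w(s^\circ)\le(2/p_0)\,\mathbb E[w(s_t)\mid\text{history}]$. On $F$,

$$\mu(s^*)\le4\rho+\mu(s^\circ)+w(s^\circ)\le4\rho+X(s^\circ)+2w(s^\circ)\le4\rho+\mu(s_t)+w(s_t)+2w(s^\circ).$$

Take expectations and sum over $t$. The failures of $F$ and of Lemma 5 contribute at most $2\le T\rho$ in total. ∎

The counts in Theorems 2 and 3 satisfy the hypothesis of Lemma 7 by Lemma 6(a) and (b). The count in Theorem 4 satisfies it by definition. In each theorem the claimed rate is $Th$, so it remains to show $\sum_t\sigma_t=\tilde O(Th)$.

Let $j$ be the number of earlier samples in the cell of $s_t$. Rounds with $j<2$ contribute at most $2J=\tilde O(Th)$. In all other rounds $\eta(s_t)\ge j/2\ge1$, and the sums below run over these rounds.

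*Proof of the upper bound in Theorem 2.* Here $\sigma_t\le C\Gamma T^{\theta/2}j^{-(1+\theta)/2}$. A cell visited $N_o$ times in total contributes at most $C\Gamma\ell\,T^{\theta/2}N_o^{(1-\theta)/2}$. By concavity and $\sum_oN_o=T$,

$$\sum_t\sigma_t\le C\Gamma\ell\,\sqrt T\,J^{(1+\theta)/2}=\tilde O\big(\sqrt T\,h^{-D/2}\big)=\tilde O(Th).\qquad∎$$

*Proof of the upper bound in Theorem 3.* Here $\sigma_t\le2\Gamma T^{3/4}/j$. Summing within each cell gives

$$\sum_t\sigma_t\le2\Gamma\ell\,T^{3/4}J=\tilde O\big(T^{3/4}h^{-d}\big)=\tilde O(Th).\qquad∎$$

*Proof of Theorem 4.* Let $\bar\eta(o)$ be the kernel mass at the centre $o$ after all $T$ rounds. If $s_t$ lies in the cell of $o$, Lemmas 4 and 6(c) give $\sigma_t\le3\Gamma\sqrt{\bar\eta(o)}/j$.

Each sample contributes at most $C\ell^{2d}+JT^{-4}$ to $\sum_o\bar\eta(o)$, so this sum is at most $C\ell^{2d}T$. By Cauchy–Schwarz,

$$\sum_t\sigma_t\le3\Gamma\ell\sum_o\sqrt{\bar\eta(o)}\le C\Gamma\ell^{d+1}\sqrt{JT}=\tilde O(Th).\qquad∎$$
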